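\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Critical values of two-component normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which heights the modes and saddles of a mixture of two normal densities can have when there are more modes than components. For $n\ge2$, a mixture on $\R^n$ with $n+1$ modes is determined up to affine maps by its critical values and the ratio of its covariance determinants, and the alternating sequence of critical values is subject to exactly one inequality. As a consequence, we find the best constant, valid in all dimensions, for the ratio by which $k$ modes can all exceed the saddles between them. It is $2$ for $k=3$ and about $1.0785$ for $k=4$. In general it is given by best rational approximation of the binary entropy, and exceeds $1$ by a quantity of exact order $e^{-\pi\sqrt{2k}}$.
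\end{abstract}

\section{Introduction}
Let $f_i(\bx)=\phi(\bx;\bmu_i,\Sigma_i)$, $i=1,2$, be normal densities on $\R^d$, and consider the mixture
\[
M=c_1f_1+c_2f_2,\qquad c_1,c_2>0.
\]
We call two mixtures \emph{affinely equivalent} if their ordered pairs $(c_1f_1,c_2f_2)$ differ by an affine change of the variable $\bx$. A dilation makes $c_1+c_2=1$ without changing the values of $M$, so we do not impose this condition.

Ray and Lindsay \cite{RL} showed that the critical points of $M$ lie on an arc from $\bmu_1$ to $\bmu_2$, the ridgeline. Ray and Ren \cite{RR} proved that $M$ has at most $d+1$ modes and that this number occurs. For $d=2$, Kabata, Matsumoto, Uchida and Ueki \cite{KMUU} divided the mappings $F=(f_1,f_2)$ into three types, and found that three modes require the singular set of $F$ to be a hyperbola.

These results count modes. This paper asks for their heights: \emph{which numbers can be the critical values of $M$, and do they determine the mixture?} In the picture of \cite{KMUU}, the critical values are the positions $h$ of the parallel lines $c_1X+c_2Y=h$ tangent to the image of the ridgeline under $F$. A classification up to diffeomorphisms of the target forgets them. They matter in practice, because a mode is read as a cluster only if it rises visibly above the saddles around it.

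For $d=2$ the answer is as follows (Corollary \ref{cor:plane}). Positive numbers $h_1>h_2<h_3>h_4<h_5$ are the critical values, in order along the ridgeline, of a trimodal mixture if and only if
\[
h_3<h_2+h_4 .
\]
For each value of $|\Sigma_2|/|\Sigma_1|$ there is then exactly one such mixture up to affine equivalence. We prove the same theorem for mixtures on $\R^n$ with $n+1$ modes (Theorem \ref{thm:main}). There is again a single inequality, whose boundary is parametrized by the mixtures on $\R^{n-2}$ with $n-1$ modes. Raising the dimension produces no further sequences of heights (Theorem \ref{thm:alld}).

Let $\rho_k(M)$ be the largest ratio by which $k$ modes of $M$ all exceed the passes between them (Definition \ref{def:rho}). Table \ref{tab} lists its supremum over all mixtures in all dimensions. Although the number of modes is unbounded, the largest number that can rise by a factor $1+\varepsilon$ is asymptotic to $(\log\varepsilon)^2/2\pi^2$.

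\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Modes & Supremum of $\rho_k$ & Approached in dimension\\
\hline\hline
$2$ & $\infty$ & $1$\\
$3$ & $2$ & $2$\\
$4$ & $\approx1.0785$ & $3$\\
$k\ge3$ & $\exp(2E_{k-3})=1+\Theta\bigl(e^{-\pi\sqrt{2k}}\bigr)$ & $k-1$\\
\hline
\end{tabular}
\caption{Sharp bounds on the prominence of $k$ modes. Here $E_m$ is the error of best uniform approximation of the binary entropy by rational functions of type $(m+1,m)$.}
\label{tab}
\end{table}

Section 2 collects what we need on rational approximation. Section 3 replaces a mixture by a function of one variable, which is a rational function minus the entropy. Section 4 determines the critical values, Section 5 treats prominence, and Section 6 describes the extremal shapes for three and four modes.

\begin{rem}
The closest earlier work is \cite{RL}, where the heights of a given mixture are displayed by an elevation plot. We know of no earlier description of the heights that can occur. Work on mixtures with more components, such as \cite{AEH,AR,Ng}, concerns the number of modes and its finiteness. The model for Theorem \ref{thm:main} is the theorem of Davis \cite{Da} that the extrema of a real polynomial can be prescribed and determine it up to an affine substitution. Proving such a statement through a proper local diffeomorphism is also a familiar method. The new feature here is that properness fails along a hypersurface, and this hypersurface gives the inequality.
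\end{rem}

\section{Rational approximation of the entropy}
The methods of this section are known. The link between rational interpolation and Gaussian quadrature is that of Gonchar and L\'opez Lagomasino \cite{GL}, and estimates like Theorem \ref{thm:rate} for Markov functions are due to Andersson \cite{An} and Pekarskii \cite{Pe}. We include proofs for the function we need.

For $u\in[-1,1]$ and $s\in(-1,1)$ put
\[
H(u)=-\frac{1+u}2\log\frac{1+u}2-\frac{1-u}2\log\frac{1-u}2,
\qquad K(u,s)=\frac{1-u^2}{1-su}.
\]
Then $0\le K\le2$, $\partial_u^2K=-2(1-s^2)/(1-su)^3$, and
\begin{equation}\label{eq:H}
H(u)=\int_{-1}^1K(u,s)\,d\omega(s),\qquad d\omega=\frac{ds}{2(1+|s|)}.
\end{equation}
Indeed, both sides vanish at $\pm1$ and have second derivative $-1/(1-u^2)$.

A real rational function has \emph{type} $(n+1,n)$ if it is a quotient of polynomials of degrees at most $n+1$ and $n$. Examples are
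\begin{equation}\label{eq:R}
R(u)=A+Bu+\sum_{i=1}^nw_iK(u,s_i),\qquad w_i>0,\quad -1<s_1<\dots<s_n<1 .
\end{equation}
For such an $R$ we write $\psi(s)=\prod_i(s-s_i)$ and $q(u)=\prod_i(1-s_iu)$.

\begin{lem}\label{lem:gauss}
Let $\sigma$ be a finite positive measure on $(-1,1)$ with at least $n$ points in its support, and let $S(u)=\int K(u,s)\,d\sigma(s)$. Let $z_0,\dots,z_{2n+1}\in[-1,1]$, where neither $1$ nor $-1$ is repeated. Then some $R$ of the form \eqref{eq:R} interpolates $S$ at these points, with multiplicities. Its polynomial $\psi$ is orthogonal to all polynomials of degree less than $n$ with respect to
\[
d\tau=\frac{(1-s^2)\,d\sigma}{\prod_j(1-sz_j)},
\]
and for $-1<u<1$
\begin{equation}\label{eq:err}
S(u)-R(u)=-\frac{\prod_j(u-z_j)}{q(u)^2}\int\frac{\psi(s)^2}{1-su}\,d\tau(s).
\end{equation}
\end{lem}

\begin{proof}
For $j\ge2$, the divided difference of $K(\cdot,s)$ at $z_0,\dots,z_j$ is
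\begin{equation}\label{eq:dd}
-\frac{(1-s^2)s^{j-2}}{(1-sz_0)\cdots(1-sz_j)}.
\end{equation}
The measure $\tau$ is finite and positive. Its Gaussian quadrature rule $\tau_n$ has $n$ distinct nodes $s_i\in(-1,1)$ and positive weights, and is exact in degrees at most $2n-1$. Write the weights as $w_i(1-s_i^2)/\prod_j(1-s_iz_j)$. By \eqref{eq:dd}, $S$ and $\sum w_iK(\cdot,s_i)$ have the same divided differences of orders $2,\dots,2n+1$. The orders $0$ and $1$ are matched by the choice of $A$ and $B$.

Taking $u$ as one more node gives
\[
S(u)-R(u)=-\prod_j(u-z_j)\int\frac{s^{2n}}{1-su}\,d(\tau-\tau_n)(s).
\]
The polynomial $s^{2n}-\psi(s)^2/q(u)^2$ is $1-su$ times a polynomial in $s$ of degree at most $2n-1$, and $\psi$ vanishes at the nodes of $\tau_n$. This proves \eqref{eq:err}.
\end{proof}

Let $E_m>0$ be the least value of $\max_{[-1,1]}|H-R|$ over all $R$ of type $(m+1,m)$. We use Chebyshev's theorem \cite[Chapter II]{Ac} in the following form. The minimizer $R_m$ exists and is unique. Let $R\ne0$ have no pole in $[-1,1]$, and let $\ell\le m$ be least such that $R$ has type $(\ell+1,\ell)$. Then $R=R_m$ if and only if $H-R$ attains its maximum modulus with alternating signs at $m+\ell+3$ points.

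\begin{prop}\label{prop:best}
The function $R_m$ has the form \eqref{eq:R} with $n=m$. It is the interpolant of Lemma \ref{lem:gauss} for $\sigma=\omega$ at $2m+2$ distinct points of $(-1,1)$, and $H-R_m$ has $2m+3$ points of alternation.
\end{prop}

\begin{proof}
Clearly $R_m\neq0$. With $\ell$ as above, $H-R_m$ has at least $m+\ell+2$ zeros in $(-1,1)$. Apply Lemma \ref{lem:gauss} with $n=\ell$ to $2\ell+2$ of them. The interpolant equals $R_m$, because the numerator of their difference has degree at most $2\ell+1$. By \eqref{eq:err} there is no other zero, so $\ell=m$.
\end{proof}

\begin{thm}\label{thm:rate}
There is a constant $C$ such that for all $m\ge0$
\[
\frac\pi8\,e^{-\pi\sqrt{2m+2}}\le E_m\le Ce^{-\pi\sqrt{2m}} .
\]
\end{thm}

\begin{proof}
For the upper bound we may assume that $m=2N$ is even and large, since $E_m$ is nonincreasing. By a theorem of Ganelius, in the form \cite[Theorem 4.2 and (4.15)]{TOS} with $r=1/4$, there are $b_1,\dots,b_m\in(-1,1)$ such that $b(u)=\prod_j(u-b_j)/(1-b_ju)$ satisfies
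\[
(1-u^2)^{1/4}|b(u)|\le C_0e^{-\pi\sqrt N/2}\qquad(-1\le u\le1),
\]
with $C_0$ independent of $N$. Let $R$ interpolate $H$ at $\pm1$ and twice at each $b_j$. Then $d\tau=d\omega/\prod_j(1-b_js)^2$. Fix $u\in(-1,1)$. The polynomials $\psi(s)/q(u)$ and $\prod_j(s-b_j)/(1-b_ju)$ differ by $1-su$ times a polynomial in $s$ of degree less than $m$. By orthogonality, the first has the smaller norm in $L^2(d\tau/(1-su))$. Hence \eqref{eq:err} gives
\begin{align*}
0\le H(u)-R(u)&\le(1-u^2)\,b(u)^2\int\frac{b(s)^2}{1-su}\,d\omega(s)\\
&\le C_0^4e^{-2\pi\sqrt N}\int_{-1}^1\frac{\sqrt{1-u^2}\,ds}{2\sqrt{1-s^2}\,(1-su)}
=\frac\pi2C_0^4e^{-\pi\sqrt{2m}}.
\end{align*}

For the lower bound, $u=\tanh(x/2)$ maps the strip $|\operatorname{Im}x|<\pi$ conformally onto $D=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Formula \eqref{eq:err} for $H-R_m$ continues analytically to $D$. Its integral has no zero there, since for nonreal $u$ the imaginary part of $u/(1-su)$ has a sign independent of $s$. So the only zeros of $H-R_m$ in $D$ are the $2m+2$ simple zeros $z_j=\tanh(x_j/2)$, and
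\[
\Phi(u)=\frac{G(u)}{H(u)-R_m(u)}\prod_j\tanh\frac{x-x_j}4,
\qquad G(u)=\frac{1-u^2}{1+\sqrt{1-u^2}},
\]
is holomorphic in $D$. The product has modulus at most $1$. On the two cuts $R_m$ is real or infinite, $|\operatorname{Im}H|=\pi(|u|-1)/2$, and $|G|=(u^2-1)/|u|\le2(|u|-1)$. At $\pm1$ we have $G=0$ and $H-R_m\ne0$, by \eqref{eq:err}. At infinity, $|G|\sim|u|$, $H=\pm i\pi u/2+O(\log|u|)$, and $R_m(u)/u$ has a real or infinite limit. The maximum principle therefore gives $|\Phi|\le4/\pi$. For real $x$ we have $G\ge e^{-|x|}/2$, so
\[
\log E_m\ge\log\frac\pi8-|x|+\sum_j\log\Bigl|\tanh\frac{x-x_j}4\Bigr| .
\]
Average this over $|x|\le\pi\sqrt{2m+2}$ and use $\int_\R\log|\tanh(x/4)|\,dx=-\pi^2$.
\end{proof}

\section{Potential of a normal mixture}
For $\bx\in\R^d$ and $u\in[-1,1]$ put
\[
L(\bx,u)=-\frac{1-u}2\log\bigl(c_1f_1(\bx)\bigr)-\frac{1+u}2\log\bigl(c_2f_2(\bx)\bigr)-H(u).
\]
This is the free energy familiar from the EM algorithm. It is strictly convex in each variable separately. Its minimum in $u$ is $-\log M(\bx)$, attained at $u^*(\bx)=(c_2f_2-c_1f_1)(\bx)/M(\bx)$. Its minimizer $\bx^*(u)$ in $\bx$ traces the ridgeline of \cite{RL}.

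\begin{defin}
The \emph{potential} of $M$ is $V(u)=\min_{\bx}L(\bx,u)$. The \emph{pass height} $p(\bx,\bx')$ is the supremum of $\min_\gamma M$ over all paths $\gamma$ from $\bx$ to $\bx'$.
\end{defin}

\begin{lem}\label{lem:dual}
The map $\bx^*$ is a bijection from the critical points of $V$ to those of $M$, under which local minima correspond to modes. If $u\le u'$ are critical points of $V$, then
\[
M(\bx^*(u))=e^{-V(u)},\qquad p(\bx^*(u),\bx^*(u'))=\exp\Bigl(-\max_{[u,u']}V\Bigr).
\]
\end{lem}

\begin{proof}
Both sets of critical points correspond to the critical points of $L$, that is, to the pairs with $\bx=\bx^*(u)$ and $u=u^*(\bx)$. For all $u$ and $\bx$,
\[
-\log M(\bx^*(u))\le V(u),\qquad V(u^*(\bx))\le-\log M(\bx),
\]
with equality at critical points. As $\bx^*$ and $u^*$ are continuous, local minima correspond. The first inequality, along the ridgeline, bounds the pass height from below. The second bounds it from above, since the image under $u^*$ of any path between the two points contains $[u,u']$.
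\end{proof}

The potential is invariant under affine equivalence. We may thus take $\bmu_1=0$, $\Sigma_1=I$, $\bmu_2=(a_1,\dots,a_d)$ with $a_i\ge0$, and $\Sigma_2=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$. Minimizing in each coordinate gives
\begin{equation}\label{eq:V}
V(u)=A+Bu+\sum_{i=1}^dw_iK(u,s_i)-H(u),\qquad
s_i=\frac{\lambda_i-1}{\lambda_i+1},\quad w_i=\frac{a_i^2}{4(1+\lambda_i)},
\end{equation}
where $A-B=-\log(c_1f_1(\bmu_1))$ and $A+B=-\log(c_2f_2(\bmu_2))$.

Let $\cP_n$ be the set of functions $R-H$ with $R$ as in \eqref{eq:R}. The parameters $A,B,w_i,s_i$ identify it with an open subset of $\R^{2n+2}$. Collecting terms in \eqref{eq:V}, we see that the potential of a mixture on $\R^d$ lies in $\cP_n$ for some $n\le d$. The tangent space $T_V\cP_n$ is spanned by $1$, $u$, $K(u,s_i)$ and $\partial_sK(u,s_i)=u(1-u^2)/(1-s_iu)^2$. These functions are independent, as their poles on the Riemann sphere show.

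The first part of the next lemma is essentially the count of \cite{RR}.

\begin{lem}\label{lem:zeros}
Let $V\in\cP_n$ and $g\in T_V\cP_n$. Count zeros in $(-1,1)$ with multiplicity.
\begin{enumerate}
\item $V''$ has at most $2n$ zeros.
\item Either $g''\equiv0$, or $g''$ has at most $2n-1$ zeros.
\end{enumerate}
\end{lem}

\begin{proof}
We use Descartes' rule for Laplace transforms. Suppose that a signed measure on $(0,\infty)$ becomes nonzero and of one sign after multiplication by a polynomial of degree $N$ with real roots. Then its Laplace transform has at most $N$ positive zeros. This follows from $N$ applications of Rolle's theorem.

With $t=(1+u)/(1-u)$ and $\lambda_i=(1+s_i)/(1-s_i)$, there are $\gamma_i>0$, depending smoothly on the parameters, such that
\begin{equation}\label{eq:V2}
\frac{(1-u)^3}2V''(u)=\frac1{t(1+t)}-\sum_i\frac{2\gamma_i}{(t+\lambda_i)^3}
=\int_0^\infty e^{-ty}y^2\chi(y)\,dy,
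\end{equation}
where $\chi(y)=\int_0^\infty\min(\lambda,1)e^{-\lambda y}\,d\lambda-\sum_i\gamma_ie^{-\lambda_iy}$. The rule, with the polynomial $\prod_i(\lambda-\lambda_i)^2$, shows that $\chi$ has at most $2n$ zeros. A second application proves 1. Differentiating \eqref{eq:V2} in the parameters replaces $V$ by $g$, and $\chi$ by a function $\sum_i(\alpha_i+\beta_iy)e^{-\lambda_iy}$. The latter vanishes identically or has at most $2n-1$ real zeros, which proves 2.
\end{proof}

Thus $V'$ has at most $2n+1$ zeros. Also $V'(u)\to\pm\infty$ as $u\to\pm1$. Let $\cX_n$ be the set of $V\in\cP_n$ with $2n+1$ distinct critical points $u_1<\dots<u_{2n+1}$, or equivalently with $n+1$ local minima. These points are nondegenerate, and those of odd index are the minima. Hence $\cX_n$ is open in $\cP_n$, and the $u_j$ are analytic functions on it.

By \eqref{eq:V} and Lemma \ref{lem:dual}, \emph{the potential identifies $\cX_n$ with the set of affine equivalence classes of mixtures on $\R^n$ with $n+1$ modes}. For $V\in\cX_n$ we put $u_0=-1$, $u_{2n+2}=1$, and
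\[
v_j=V(u_j),\qquad \Delta_j=|v_{j+1}-v_j|=(-1)^j(v_j-v_{j+1}),\qquad
\delta=\frac{|\Sigma_2|}{|\Sigma_1|}=\prod_i\frac{1+s_i}{1-s_i}.
\]
We call $\Delta(V)=(\Delta_0,\dots,\Delta_{2n+1})$ the vector of \emph{steps}. The derivative of $v_j$ in a direction $g\in T_V\cP_n$ is $g(u_j)$.

\section{Critical values}
Since $R=V+H$ is concave, at a critical point $u_j$ we have
\[
V(u)-v_j\le H(u_j)+H'(u_j)(u-u_j)-H(u).
\]
The right side is convex with its minimum at $u_j$. Evaluating it at $\mp1$ gives
\begin{equation}\label{eq:tangent}
V(u)-v_j\le\log\frac2{1-u_j}\quad(u\le u_j),\qquad
V(u)-v_j\le\log\frac2{1+u_j}\quad(u\ge u_j).
\end{equation}
In particular,
\begin{equation}\label{eq:log2}
\min(\Delta_{j-1},\Delta_j)\le\log2\qquad\text{for odd }j.
\end{equation}

We first find out how a mixture can degenerate while its critical values converge.

\begin{lem}\label{lem:limit}
Consider a sequence in $\cX_n$.
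\begin{enumerate}
\item If $v_0,\dots,v_{2n+2}$ converge and $\Delta_0,\dots,\Delta_{2n+1}$ have positive limits, then a subsequence converges in $\cX_n$.
\item Let $n\ge2$. Suppose that $v_1,\dots,v_{2n+1}$ and $\log\delta$ converge, and that $\Delta_1,\dots,\Delta_{2n}$ have positive limits. Then either a subsequence converges in $\cX_n$, or $(\Delta_2,\dots,\Delta_{2n-1})$ tends to $\Delta(W)$ for some $W\in\cX_{n-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:tangent}, a minimum $u_j$ stays away from $\pm1$ if both $\Delta_{j-1}$ and $\Delta_j$ have positive limits. So $u_1,\dots,u_{2n+1}$ in case 1, and $u_3,\dots,u_{2n-1}$ in case 2, stay in a compact part of $(-1,1)$. Then \eqref{eq:tangent} bounds the functions $V$ from above, and the least of $v_1,\dots,v_{2n+1}$ bounds them from below. Since $V(\pm1)=A\pm B$ and $V(0)=A+\sum w_i-\log2$, the parameters are bounded. Pass to a subsequence along which all parameters and all $u_j$ converge.

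As $s\to\pm1$, $K(u,s)$ tends to $1\pm u$ on $(-1,1)$. Therefore $V$ converges, locally uniformly on $(-1,1)$ and with all derivatives, to some $W\in\cP_\ell$, where
\begin{equation}\label{eq:loss}
\ell\le n-\#\{i:s_i\to\pm1\}.
\end{equation}
Those limits of the $u_j$ which lie in $(-1,1)$ are critical points of $W$. They are distinct, since consecutive ones have different values. If there are $2n+1$ of them, then $\ell=n$ by Lemma \ref{lem:zeros}. The limiting parameters then satisfy the strict inequalities in \eqref{eq:R}, and $V\to W$ in $\cX_n$. This proves 1. It also proves 2, unless $u_1\to-1$ or $u_{2n+1}\to1$.

Suppose that $u_{2n+1}\to1$. We claim that
\begin{equation}\label{eq:end}
s_n\to1,\qquad v_{2n}\to W(1).
\end{equation}
First, $R'(u_{2n+1})=H'(u_{2n+1})\to-\infty$, whereas $R'$ stays bounded on $[0,1]$ unless $s_n\to1$. Next, $V$ decreases on $[u_{2n},u_{2n+1}]$ and $W'>0$ near $1$, so $u_{2n}\to1$. As $v_{2n}$ is the maximum of $V$ on $[u_{2n-1},u_{2n+1}]$, we get $\lim v_{2n}\ge W(u)$ for all $u<1$ near $1$. Thus $\lim v_{2n}\ge W(1)$. Finally, the terms $K(u,s_i)$ with $s_i\not\to1$ converge uniformly on $[0,1]$. The others are at most $2$, which is the value at $u=1$ of their limit $1+u$. Hence $\lim v_{2n}\le W(1)$, and \eqref{eq:end} holds. In the same way, $u_1\to-1$ implies $s_1\to-1$ and $v_2\to W(-1)$.

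If just one of $u_1,u_{2n+1}$ tends to an endpoint, then $W$ has at least $2n-1$ critical points, so $\ell\ge n-1$. By \eqref{eq:loss}, exactly one $s_i$ tends to an endpoint. This contradicts the convergence of $\log\delta$. If both do, then $\ell\le n-2$, and the limits of $u_3,\dots,u_{2n-1}$ are $2n-3$ critical points of $W$. So $W\in\cX_{n-2}$. Its values at $-1$, at its critical points and at $1$ are the limits of $v_2,\dots,v_{2n}$.
\end{proof}

The exceptional limits in this lemma form a hypersurface.

\begin{prop}\label{prop:gauge}
For each $m\ge0$, the set $\cX_m$ is nonempty and connected. There is a unique function $N_m\colon\R_{>0}^{2m+2}\to\R_{>0}$, homogeneous of degree one, such that
\[
\{N_m=1\}=\{\Delta(W):W\in\cX_m\}.
\]
It is real analytic and strictly increasing in each variable, and
\[
N_m(1,\dots,1)=\frac1{2E_m}.
\]
\end{prop}

\begin{proof}
Let $Y=\{V\in\cX_m:V(-1)=0\}$, so that $\cX_m\cong Y\times\R$ by addition of constants. Let $\Theta(V)=\Delta(V)/\sum_j\Delta_j$. This maps $Y$ to the open simplex, and both have dimension $2m+1$. We show that $\Theta$ is a diffeomorphism.

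We begin with a claim: \emph{if the derivatives of all steps in a direction $g\in T_V\cP_m$ are nonnegative, then $g$ is constant.} Indeed, the differences $g(u_{j+1})-g(u_j)$ then alternate weakly in sign. By the mean value theorem, $g'$ alternates weakly at $2m+2$ points and $g''$ at $2m+1$ points. A nonzero analytic function that alternates weakly at $2m+1$ points has at least $2m$ zeros with multiplicity. (Otherwise, dividing by a function without zeros leaves a nonzero polynomial of degree less than $2m$. Its divided difference at these points is zero, which forces all $2m+1$ values to vanish.) So $g''\equiv0$ by Lemma \ref{lem:zeros}. The constant $g'$ alternates weakly, so it is zero.

By the claim applied to $\pm g$, the derivative of $\Delta$ along a nonzero tangent vector of $Y$ has both a positive and a negative entry. It is not a multiple of $\Delta$, so $\Theta$ is a local diffeomorphism.

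Suppose that $\Theta$ converges in the open simplex along a sequence. The steps are then mutually comparable. They are bounded above by \eqref{eq:log2}. They are bounded away from zero, because
\[
\sum_j\Delta_j\ge\max V-\min V\ge2E_m .
\]
By part 1 of Lemma \ref{lem:limit}, a subsequence converges in $Y$. Hence $\Theta$ is proper, and all its fibers have the same cardinality.

By Proposition \ref{prop:best}, $R_m-H\in\cP_m$ has $2m+3$ points of alternation. These must be $\pm1$ and $2m+1$ critical points. So $R_m-H\in\cX_m$, and all its steps equal $2E_m$. Conversely, if all steps of $V\in\cX_m$ are equal, Chebyshev's theorem shows that $V$ is $R_m-H$ plus a constant. The fiber over the barycenter is thus one point, and $\Theta$ is an analytic diffeomorphism.

This gives every assertion except monotonicity. By the claim, a tangent hyperplane of $\{N_m=1\}$ contains no nonzero vector with nonnegative entries. So the partial derivatives of $N_m$ are nonzero and of one sign, which is positive by Euler's identity.
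\end{proof}

For $n\ge2$ let
\[
Z_n=\{h\in\R_{>0}^{2n+1}:h_1>h_2<h_3>\dots>h_{2n}<h_{2n+1}\},
\]
and define
\[
\nu(h)=N_{n-2}\Bigl(\Bigl|\log\frac{h_2}{h_3}\Bigr|,\Bigl|\log\frac{h_3}{h_4}\Bigr|,\dots,\Bigl|\log\frac{h_{2n-1}}{h_{2n}}\Bigr|\Bigr),
\qquad \Omega_n=\{h\in Z_n:\nu(h)<1\}.
\]

\begin{thm}\label{thm:main}
Let $n\ge2$. To a mixture on $\R^n$ with $n+1$ modes assign its critical values $h=(h_1,\dots,h_{2n+1})$, in order along the ridgeline, and the ratio $\delta=|\Sigma_2|/|\Sigma_1|$. The resulting map
\[
\Lambda=(h,\delta)\colon\cX_n\longrightarrow\Omega_n\times\R_{>0}
\]
is a real analytic diffeomorphism.
\end{thm}

\begin{proof}
We have $h_j=e^{-v_j}$, and $\Lambda$ maps $\cX_n$ into $Z_n\times\R_{>0}$. Both spaces have dimension $2n+2$. Let $g$ lie in the kernel of $d\Lambda$, and let $\dot s_i$ be its components in the coordinates $s_i$. The polynomial $P=gq^2$ has degree at most $2n+1$ and vanishes at $u_1,\dots,u_{2n+1}$, so $P=\kappa\prod_j(u-u_j)$. Evaluate the polynomial $s^{2n+1}P(1/s)$ at $s=s_i$. Only the term $w_i\dot s_i\,\partial_sK(u,s_i)$ of $g$ contributes, and we obtain
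\[
-w_i\dot s_i(1-s_i^2)\prod_{l\ne i}(s_i-s_l)^2=\kappa\prod_{j=1}^{2n+1}(1-s_iu_j).
\]
Every $\dot s_i$ therefore has the sign of $-\kappa$. The derivative of $\log\delta$ is $\sum_i2\dot s_i/(1-s_i^2)=0$, so $\kappa=0$ and $g=0$. Thus $\Lambda$ is a local diffeomorphism.

Put $U_-=\{\nu<1\}\times\R_{>0}$ and $U_+=\{\nu>1\}\times\R_{>0}$. Use $h_1$ and the $2n$ numbers $|\log(h_j/h_{j+1})|$ as coordinates on $Z_n$. By the homogeneity of $N_{n-2}$, each of $U_\pm$ is homeomorphic to a product of an open simplex and intervals. By part 2 of Lemma \ref{lem:limit}, $\Lambda$ is proper over each of them. So over each it is either a covering or has empty preimage.

The set $U_+$ contains points with all $|\log(h_j/h_{j+1})|>\log2$, and these have no preimage by \eqref{eq:log2}. Hence the image of $\Lambda$ misses $U_+$. Being open, it also misses the closure of $U_+$, which contains $\{\nu=1\}\times\R_{>0}$. So $\Lambda$ is a covering of the simply connected space $U_-$. As $\cX_n$ is nonempty and connected, $\Lambda$ is a diffeomorphism onto $U_-$.
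\end{proof}

\begin{cor}\label{cor:plane}
Let $h\in Z_2$ and $\delta>0$. A trimodal bivariate mixture with critical values $h$ and $|\Sigma_2|/|\Sigma_1|=\delta$ exists if and only if $h_3<h_2+h_4$. It is unique up to affine equivalence.
\end{cor}

\begin{proof}
For $W=A+Bu-H\in\cX_0$, equality holds in \eqref{eq:tangent} at $u=\mp1$, and $u_1\in(-1,1)$ is arbitrary. So $\{N_0=1\}$ is the curve $e^{-\Delta_0}+e^{-\Delta_1}=1$, and $\nu(h)<1$ means $h_2/h_3+h_4/h_3>1$.
\end{proof}

\begin{rem}
The necessity of $h_3<h_2+h_4$ is elementary, since $f_1$ decreases and $f_2$ increases along the ridgeline. The content of the corollary is that there is no other condition, and that the mixture is unique. For $m\ge1$ we know $\{N_m=1\}$ through its parametrization by $\cX_m$, and not by a closed formula.
\end{rem}

The same inequality holds in every dimension, and for every alternating selection of critical points.

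\begin{thm}\label{thm:alld}
Let $M$ be a mixture on $\R^d$ and let $n\ge2$. If the values of $M$ at some $2n+1$ critical points, in order along the ridgeline, form a vector $h\in Z_n$, then $h\in\Omega_n$.
\end{thm}

\begin{proof}
Let $y_1<\dots<y_{2n+1}$ be the corresponding critical points of the potential $V$, and put $y_0=-1$, $y_{2n+2}=1$. By Lemma \ref{lem:zeros}, $V\in\cP_\ell$ with $\ell\ge n$. Apply Lemma \ref{lem:gauss} to the measure with masses $w_i$ at the $s_i$ and to the nodes $y_1,\dots,y_{2n+2}$. This gives $\widetilde V\in\cP_n$ with $\widetilde V(y_j)=V(y_j)$ for $j\ge1$.

In each of the $n$ intervals $(y_{2i-1},y_{2i+1})$, $\widetilde V$ has a local maximum of value at least $V(y_{2i})$. In each of the $n+1$ intervals $(y_{2i},y_{2i+2})$ it has a local minimum of value at most $V(y_{2i+1})$. For the two outer intervals this uses $\widetilde V'\to\pm\infty$ at $\pm1$. Hence $\widetilde V\in\cX_n$, and its steps satisfy $\Delta_j\ge|\log(h_j/h_{j+1})|$ for $1\le j\le2n$. Theorem \ref{thm:main} and the monotonicity of $N_{n-2}$ give $\nu(h)<1$.
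\end{proof}

\section{Prominence}

\begin{defin}\label{def:rho}
If $M$ has at least $k\ge2$ modes, its \emph{$k$-th prominence} is
\[
\rho_k(M)=\max_{\bx_1,\dots,\bx_k}\ \min_{i\ne j}\ \frac{M(\bx_i)}{p(\bx_i,\bx_j)},
\]
where the maximum is over all choices of $k$ distinct modes.
\end{defin}

Thus $\rho_k(M)\ge\rho$ means that there are $k$ modes such that every path from one of them to another descends by a factor of at least $\rho$. Moving the means apart makes $\rho_2$ arbitrarily large. For $k\ge3$ this is no longer possible.

\begin{thm}\label{thm:prom}
Let $k\ge3$. Every two-component normal mixture with at least $k$ modes, in any dimension, satisfies
\[
\rho_k(M)<\exp(2E_{k-3}).
\]
Conversely, let $1<\rho<\exp(2E_{k-3})$. Then there is a mixture on $\R^{k-1}$ with $k$ modes of height $\rho$ and $k-1$ saddles of height $1$, so that $\rho_k(M)=\rho$. It can be chosen with $|\Sigma_1|=|\Sigma_2|$, and is then unique up to affine equivalence.
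\end{thm}

\begin{proof}
Put $n=k-1$. Take $k$ modes realizing $\rho_k(M)$, with corresponding minima $y_1<y_3<\dots<y_{2n+1}$ of $V$. Let $y_{2i}$ maximize $V$ on $[y_{2i-1},y_{2i+1}]$, and put $h_j=e^{-V(y_j)}$. Then $h\in Z_n$. By Lemma \ref{lem:dual}, $h_{2i}$ is the pass height between the two adjacent chosen modes. So $|\log(h_j/h_{j+1})|\ge\log\rho_k(M)>0$ for all $j$. Theorem \ref{thm:alld} and Proposition \ref{prop:gauge} give
\[
1>\nu(h)\ge N_{k-3}(1,\dots,1)\log\rho_k(M)=\frac{\log\rho_k(M)}{2E_{k-3}} .
\]
Conversely, $h=(\rho,1,\rho,\dots,1,\rho)$ has $\nu(h)=(\log\rho)/(2E_{k-3})<1$, and Theorem \ref{thm:main} applies with $\delta=1$.
\end{proof}

\begin{cor}
Let $k(\varepsilon)$ be the largest $k$ such that some two-component normal mixture, in some dimension, has $\rho_k(M)\ge1+\varepsilon$. As $\varepsilon\to0$,
\[
k(\varepsilon)=\frac1{2\pi^2}\Bigl(\log\frac1\varepsilon\Bigr)^2+O\Bigl(\log\frac1\varepsilon\Bigr).
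\]
\end{cor}

\begin{proof}
By Theorem \ref{thm:prom}, a value $k\ge3$ occurs exactly when $2E_{k-3}>\log(1+\varepsilon)$. By Theorem \ref{thm:rate}, the largest such $k$ satisfies $\pi\sqrt{2k}=\log(1/\varepsilon)+O(1)$.
\end{proof}

\section{Examples}

\subsection{Three modes}
\begin{exam}
The best linear approximation of $H$ is the constant $\frac12\log2$. So $2E_0=\log2$, and $\rho_3<2$. To approach the bound, take $c_1=c_2$, $a^2=2\log2$, and
\[
\bmu_1=(a,0),\quad\Sigma_1=\begin{pmatrix}1&0\\0&\eta\end{pmatrix},\qquad
\bmu_2=(0,a),\quad\Sigma_2=\begin{pmatrix}\eta&0\\0&1\end{pmatrix}.
\]
By \eqref{eq:V}, $V-A$ vanishes at $\pm1$ and tends to $\log2-H$ on $(-1,1)$ as $\eta\to0$. Hence $\rho_3\to2$. The components are two thin ridges, which cross where each has half of its maximal height.
\end{exam}

\subsection{Four modes}
\begin{exam}
By uniqueness $R_1$ is even, so $s_1=0$. The error takes equal values at $0$ and $\pm1$, so $w_1=\log2$. Thus $R_1-H$ is, up to a constant, the potential $(1-u^2)\log2-H(u)$ of the univariate mixture $2^{-(x+1)^2}+2^{-(x-1)^2}$. This mixture has the value $1$ at its central critical point, and all steps of the potential equal $2E_1$. Therefore
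\[
\sup_M\rho_4(M)=\max_{x\in\R}\bigl(2^{-(x+1)^2}+2^{-(x-1)^2}\bigr)\approx1.0785 .
\]
Ray and Lindsay \cite[Example 2]{RL} gave a mixture on $\R^3$ with four modes, and had to magnify its elevation plot to display them. No choice of parameters or dimension makes all four conspicuous: among any four modes, there is always one from which another can be reached while losing less than $7.3\%$ of the height.
\end{exam}

\end{document}
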